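# Modal Separability of Fixpoint Formulae by Type Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung and Kołodziejski proved that separability of two $\mu$-calculus formulae by a modal formula is ExpTime-complete over arbitrary models and PSpace-complete over words. They also showed that separators can be computed in doubly and singly exponential time, respectively, and that this is optimal (in the first case, given two actions). We give a short proof of these results. A single elimination procedure on pairs of satisfiable types decides the problem, bounds the modal depth and produces a separator. It calls a satisfiability test as a black box and otherwise involves no automata or games. An appendix shows that the doubly exponential lower bound also holds with one action and three propositions.

## 1 Introduction

A *modal separator* of two formulae $\varphi,\varphi'$ of the modal $\mu$-calculus $\mu\mathsf{ML}$ is a formula $\psi$ of basic modal logic $\mathsf{ML}$ with $\varphi\models\psi$ and $\psi\models\neg\varphi'$. *Modal separability* asks whether one exists. The special case $\varphi'=\neg\varphi$ is *modal definability*.

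**Example 1.** Let $\varphi=\mu x.\,q\vee(p\wedge\Diamond x)$, which says that a path of $p$-points leads to $q$. The formula $p\vee q$ separates $\varphi$ from "no reachable point satisfies $p$ or $q$". The property "no reachable point satisfies $q$" also contradicts $\varphi$, but here there is no modal separator, since $q$ can be postponed beyond any given depth.

The example suggests that a test for separability should make sure that the promises of each formula can still be kept, and need not check that they ever are. We turn this into a proof of the main result of Jung and Kołodziejski [12].

**Theorem 1.**

1. *Over arbitrary models, trees, finitely branching trees and finite trees, modal separability of $\mu\mathsf{ML}$-formulae is ExpTime-complete. If a separator exists, one can be computed in doubly exponential time. With two actions, there are separable pairs of size polynomial in $n$ whose separators all have size at least $2^{2^n}$.*
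2. *Over words, finite words and infinite words, the problem is PSpace-complete. If a separator exists, one can be computed in exponential time. There are separable pairs of size polynomial in $n$ whose separators all have size at least $2^n$.*

*The upper bounds allow the signature to be part of the input. The lower bounds hold already for definability of $\mathsf{PDL}$-formulae with two propositions.*

The proof in [12] passes from bisimilar models to trees with identical prefixes, and bounds their branching using positional strategies. It then translates both formulae into nondeterministic parity tree automata and pumps a product automaton. A further construction extracts the separator.

We replace these steps with one observation and one induction. The root of a tree lies on no cycle, so its *type*, the set of subformulae true there, is determined by its propositions and the types of its children (Lemma 1). Hence, as long as we put only finitely many layers on top of existing models, fixpoint formulae behave like modal ones. Finitely many layers are all that a separator can see. We therefore run the usual type elimination for $\mathsf{ML}$, starting from the pairs of satisfiable types. A pair that survives $n$ rounds has two models sharing their first $n$ layers, and an eliminated pair has a separator (Lemma 2).

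Satisfiability tests are needed only to find the types and their successor relation. No proof of Theorem 1 can avoid the complexity bounds for satisfiability, since $\varphi$ is unsatisfiable iff it is separable from $\top$. Our bounds on the depth and size of separators do not depend on them.

**Related Work.** Otto [16] showed that modal definability is decidable, and Lehtinen and Quickert [15] gave a construction of definitions. The extended version [13] of [12] also works with parity automata. It additionally treats trees of fixed outdegree and graded modalities, which we do not consider.

Type elimination is due to Pratt [17]. Benedikt, ten Cate and Vanden Boom [2] used it to compute interpolants. Our elimination rule and the formulae attached to it are those used for interpolation in fixpoint-free modal logics, see [4, Section 7] and especially [14, Section 3]. There, the surviving pairs form models of the two formulae. This fails in the presence of fixpoints, and our contribution is to show that the procedure then decides modal separability.

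Lemma 1 is a semantic form of the well-known removal of unguarded variables, see [5]. The halving construction for words is adapted from [12]. The counting argument in Proposition 2 comes from [10, 12], and measuring long distances with primes is a classical trick [19].

## 2 Preliminaries

**Syntax.** Formulae of $\mu\mathsf{ML}$ are given by
$$\varphi::=\top\mid p\mid x\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle a\rangle\varphi\mid\mu x.\varphi ,$$
where $p$ is a proposition, $a$ is an action, and $x$ occurs only positively in the body of $\mu x.\varphi$. The connectives $\bot,\wedge,[a],\nu$ are the usual abbreviations, and with a single action we write $\Diamond,\Box$. A formula $\langle a\rangle\chi$ is a *diamond*. Input formulae are closed and bind each variable $x$ once, by its *binder* $\mu x.\delta_x$. The logic $\mathsf{ML}$ is the fragment without variables and fixpoints.

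In lower bounds we use $\mathsf{PDL}$ notation:
$$\langle\pi;\pi'\rangle\chi=\langle\pi\rangle\langle\pi'\rangle\chi,\qquad \langle\alpha?\rangle\chi=\alpha\wedge\chi,\qquad \langle\pi^*\rangle\chi=\mu x.\,\chi\vee\langle\pi\rangle x .$$
Expanding these increases the size only linearly. We write $\pi^j$ for the $j$-fold composition and $\pi^+$ for $\pi;\pi^*$.

**Semantics.** Models are Kripke structures with a root, where formulae are evaluated. In a *tree*, each edge carries one action and the root has depth $0$. A *word* is a tree over one action in which each point has at most one child. The truth of a formula at a point of a tree depends only on the subtree at that point. A modal formula of modal depth $n$ depends only on the points of depth at most $n$. Separability *over a class* is defined by restricting $\models$ to that class.

**Size of formulae.** The size $|\varphi|$ counts the nodes of the syntax tree. Passing to or from the negation normal form used in [12] changes it by a constant factor. This preserves the modal depth and the number of leaves, which are what our lower bounds count.

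**Satisfiability.** We use the following classical facts.

**Theorem 2.**

- (a) *Every satisfiable $\mu\mathsf{ML}$-formula holds in a finitely branching tree* [20].
- (b) *Satisfiability of $\mu\mathsf{ML}$-formulae is in ExpTime* [7, 11]*, and in PSpace over infinite words* [21].
- (c) *Satisfiability of formulae built from propositions, Boolean connectives, $\langle a\rangle$ and $\langle a^*\rangle$ is ExpTime-hard over trees* [9] *and over finite trees* [1]*. It is PSpace-hard over infinite words* [18] *and over finite words* [8].

Both PSpace bounds carry over to arbitrary words. For the upper bound, replace each $\Diamond\chi$ with $\Diamond(w\wedge\chi)$ for a fresh proposition $w$. For the lower bound, add the conjunct $[a^*]\Diamond\top$.

## 3 Foundations of Separability

Fix $\varphi,\varphi'\in\mu\mathsf{ML}$ and put $k=|\varphi|+|\varphi'|$. We restrict the signature to the symbols of $\varphi$ and $\varphi'$, keeping the single action over words. This is harmless, as other propositions and diamonds in a separator can be replaced with $\bot$.

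For the upper bounds, two classes of models suffice. A formula $\psi$ is a separator iff $\varphi\wedge\neg\psi$ and $\varphi'\wedge\psi$ are unsatisfiable. By Theorem 2(a), the separators over arbitrary models, trees and finitely branching trees are thus the same. Moreover, restricting a class to the models of a formula $\theta$ has the same effect as adding the conjunct $\theta$ to $\varphi$ and $\varphi'$. The formula $\mu x.\bigwedge_a[a]x$ selects the finite trees among the finitely branching ones, and the finite words among all words. Its negation selects the infinite words. So from now on let $\mathcal C$ be the class of all trees or of all words.

**Types.** In any tree, the *standard assignment* gives each variable $x$ the value of its binder $\mu x.\delta_x$. It is defined from the outermost binders inwards, and it gives every subformula a truth value at every point. The *$\varphi$-type* of a point is the set of subformulae of $\varphi$ true there. The type of a tree is that of its root.

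**Lemma 1.** *If the roots of two trees agree on all propositions and all diamonds among the subformulae of $\varphi$, then the trees have the same $\varphi$-type.*

*Proof.* Call an assignment *almost standard* if it differs from the standard one at most at the root. Under such an assignment, all subformulae have their standard values below the root. Hence all diamonds have their standard values at the root. We prove the following by induction on a subformula $\chi$:

> Under any almost standard assignments on the two trees, if the roots agree on the free variables of $\chi$, then they agree on $\chi$.

Only the case $\chi=\mu x.\delta$ is not immediate. Consider either tree, with root $r$ and assignment $U$. Let $F(Y)$ be the value of $\delta$ under $U[x\mapsto Y]$, let $X$ be the least fixpoint of $F$, and let $X^-=X\setminus\{r\}$. By monotonicity, $F(X^-)\subseteq X$. If $r\notin F(X^-)$, then $F(X^-)\subseteq X^-$ and so $X\subseteq X^-$. Therefore
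$$r\in X\iff r\in F(X^-).$$
The assignment $U[x\mapsto X^-]$ is almost standard, because below the root $X$ is the standard value of $\chi$ and thus of $x$. It makes $x$ false at the root in both trees. So the induction hypothesis for $\delta$ applies, and the claim follows.

Now take the standard assignments. Applying the claim to the binders, from the outermost inwards, shows that the roots agree on all variables. By the claim again, they agree on all subformulae. ∎

**Elimination.** Let $T$ be the set of $\varphi$-types of members of $\mathcal C$. Write $t\to_a s$ if some member of $\mathcal C$ has type $t$ and its root has an $a$-child of type $s$. Define $T'$ and its relations $\to_a$ in the same way from $\varphi'$. Primed types always refer to $\varphi'$. We write $(t,t')\to_a(s,s')$ if $t\to_a s$ and $t'\to_a s'$.

Put $E_0=T\times T'$, and let $E_{n+1}$ consist of the pairs $(t,t')\in T\times T'$ such that:

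- **(atom)** $t$ and $t'$ agree on the propositions occurring in both $\varphi$ and $\varphi'$;
- **(forth)** for each $\langle a\rangle\chi\in t$ there is $(s,s')\in E_n$ with $(t,t')\to_a(s,s')$ and $\chi\in s$;
- **(back)** for each $\langle a\rangle\chi\in t'$ there is $(s,s')\in E_n$ with $(t,t')\to_a(s,s')$ and $\chi\in s'$.

We call such a triple $(a,s,s')$ a *witness* for the diamond. Over words, $t\to_a s$ implies $\chi\in s$ for every $\Diamond\chi\in t$, and likewise for $T'$. Thus:

$$\text{over words, a witness for one diamond of $t$ or $t'$ is a witness for all of them.}\tag{1}$$

The passage from $E_n$ to $E_{n+1}$ is monotone, so $E_0\supseteq E_1\supseteq\cdots$. Since $|E_0|\le 2^k$, the sequence is constant from $\ell=2^k$ on.

**Proposition 1.** *The following are equivalent over $\mathcal C$:*

- (i) *$\varphi$ and $\varphi'$ have a modal separator;*
- (ii) *no $(t,t')\in E_\ell$ has $\varphi\in t$ and $\varphi'\in t'$;*
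- (iii) *$\varphi$ and $\varphi'$ have a modal separator of modal depth at most $\ell=2^k$.*

We derive this from the next lemma.

**Lemma 2.** *Let $n\in\mathbb N$ and $(t,t')\in T\times T'$.*

- (a) *If $(t,t')\in E_n$, then there are $\mathcal M,\mathcal M'\in\mathcal C$ of types $t$ and $t'$ that are identical on the points of depth less than $n$.*
- (b) *If $(t,t')\notin E_n$, then some $\psi^n_{t,t'}\in\mathsf{ML}$ of modal depth at most $n$ is true in all members of $\mathcal C$ of type $t$ and false in all those of type $t'$.*

Part (b) extends to sets of types. If $S\subseteq T$, $S'\subseteq T'$ and $S\times S'$ is disjoint from $E_n$, then
$$\psi^n(S,S')=\bigvee_{s\in S}\ \bigwedge_{s'\in S'}\psi^n_{s,s'}$$
is true whenever the $\varphi$-type is in $S$, and false whenever the $\varphi'$-type is in $S'$.

Let us first see how the proposition follows. If (ii) holds, then
$$\psi=\psi^\ell\big(\{t\in T\mid\varphi\in t\},\ \{t'\in T'\mid\varphi'\in t'\}\big)\tag{2}$$
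is a separator as in (iii). Clearly (iii) implies (i). If (ii) fails, then the offending pair lies in every $E_n$. By (a), there are models of $\varphi$ and $\varphi'$ that are identical to any prescribed depth, so (i) fails.

*Proof of Lemma 2.* We use induction on $n$. For $n=0$, part (a) holds by the definition of $T$ and $T'$, and (b) is vacuous.

(a) Let $(t,t')\in E_{n+1}$. Choose a witness for each diamond of $t$ and of $t'$. Over words, (1) lets us choose at most one witness in total. Take two fresh roots, both satisfying exactly the propositions in $t\cup t'$. For each chosen witness $(a,s,s')$, the induction hypothesis gives trees of types $s$ and $s'$ that are identical at depths less than $n$. Attach them by $a$-edges to the first and the second root, respectively. The resulting $\mathcal M,\mathcal M'\in\mathcal C$ are identical at depths less than $n+1$.

By (atom), the root of $\mathcal M$ satisfies a proposition of $\varphi$ iff it belongs to $t$. It satisfies every diamond in $t$ by the choice of witnesses. Conversely, suppose it satisfies a subformula $\langle a\rangle\chi$ of $\varphi$. Then $\chi\in s$ for some $s$ with $t\to_a s$, and so $\langle a\rangle\chi\in t$ by the definition of $\to_a$. Lemma 1, applied to $\mathcal M$ and any tree of type $t$, shows that $\mathcal M$ has type $t$. Symmetrically, $\mathcal M'$ has type $t'$.

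(b) Let $(t,t')\notin E_{n+1}$. If (atom) fails, take a literal. Otherwise put $S=\{s\mid t\to_a s\}$ and $S'=\{s'\mid t'\to_a s'\}$, where $\langle a\rangle\chi$ is a diamond without a witness, and let
$$\psi^{n+1}_{t,t'}=\begin{cases}\langle a\rangle\,\psi^n(\{s\in S\mid\chi\in s\},\,S')&\text{if it violates (forth),}\\ [a]\,\psi^n(S,\,\{s'\in S'\mid\chi\in s'\})&\text{if it violates (back).}\end{cases}$$
The absence of a witness means precisely that the product of the two sets is disjoint from $E_n$. In the first case, a root of type $t$ has an $a$-child whose type is in $S$ and contains $\chi$, so the formula is true there. All $a$-children of a root of type $t'$ have their types in $S'$, so the formula is false there. The second case is dual. ∎

**Theorem 3.** *Modal separability is ExpTime-complete over the classes in Theorem 1(1) and PSpace-complete over those in Theorem 1(2). Hardness holds for definability of $\mathsf{PDL}$-formulae with one action and two propositions.*

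*Proof. Upper bounds.* Read free occurrences of variables as fresh propositions. Let $\Theta$ say that $x\leftrightarrow\mu x.\delta_x$ holds at every reachable point, for every variable $x$ of $\varphi$. In a tree, $\Theta$ holds iff the fresh propositions have their standard values. For a set $t$ of subformulae, let $\hat t$ be the conjunction of its members and of the negations of all other subformulae. Then, over $\mathcal C$,
$$t\in T\iff\Theta\wedge\hat t\text{ is satisfiable},\qquad t\to_a s\iff\Theta\wedge\hat t\wedge\langle a\rangle\hat s\text{ is satisfiable}.$$
These formulae have size $O(k^2)$, and the same applies to $\varphi'$. By Theorem 2(b), we can compute $E_0,\dots,E_\ell$ and check condition (ii) in exponential time.

Over words, (1) shows that $(t,t')\in E_{n+1}$ iff (atom) holds and either $t\cup t'$ contains no diamond or $(t,t')$ has a successor in $E_n$. To refute (ii), it thus suffices to guess a path of at most $\ell$ steps, storing only two consecutive pairs and a binary counter. Each step is checked in polynomial space by Theorem 2(b). Savitch's theorem gives the bound.

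*Lower bounds.* Take a formula as in Theorem 2(c), with propositions $p_0,\dots,p_{m-1}$. Obtain $\theta$ from it by replacing $a$ with $a^m$ and then each $p_i$ with $\Diamond^ip$. Over each class, this does not affect satisfiability. In one direction, stretch every point into a chain of $m$ points. In the other, keep the points whose depth is divisible by $m$.

We claim that $\langle a^*\rangle(q\wedge\theta)$ is modally definable iff $\theta$ is unsatisfiable. If $\theta$ is unsatisfiable, then $\bot$ is a definition. Otherwise, put an arbitrarily long path above a model of $\theta$ and make $q$ false everywhere. The formula fails, but it becomes true when $q$ is added at the old root. No modal formula detects this change at all depths. Since ExpTime and PSpace are closed under complement, hardness follows. ∎

## 4 Optimal Separators: Arbitrary Models

### 4.1 Construction

The separator has already been built, and it remains to measure it.

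**Theorem 4.** *If $\varphi$ and $\varphi'$ are modally separable over trees, then a separator can be computed in time $2^{2^{O(k)}}$.*

*Proof.* Compute the types, the relations $\to_a$ and the sets $E_n$ as in Theorem 3, and output formula (2). Each $\psi^{n+1}_{t,t'}$ consists of at most $2^k$ formulae $\psi^n_{s,s'}$ and $O(2^k)$ further symbols. So (2) has size $(2^{O(k)})^{\ell+1}=2^{2^{O(k)}}$. ∎

### 4.2 Lower bounds

**Proposition 2.** *There are modally definable $\mathsf{PDL}$-formulae $\beta_n$ with two actions and one proposition, of size polynomial in $n$ also as $\mu\mathsf{ML}$-formulae, such that every modal formula equivalent to $\beta_n$ over finite trees has size at least $2^{2^n}$.*

*Proof.* Let $P$ be the set of the first $n+1$ primes and let $L>2^n$ be their product. The members of $P$ are polynomial in $n$. With $\sigma=(\neg e)?;b^*;a$, put
$$\beta_n=[\sigma^*]\Big([b][b]\bot\ \wedge\ \langle\sigma^*\rangle e\ \wedge\ \neg\bigwedge_{j\in P}\langle(\sigma^j)^+\rangle e\Big).$$

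In a model of $\beta_n$, no sequence of $L$ $\sigma$-steps starts at the root. Indeed, by the second conjunct it could be extended to reach $e$. The point $L$ steps before the end would then violate the third conjunct. So $\beta_n$ is equivalent to $\beta_n\wedge[\sigma^L]\bot$. Cut off every iteration in the latter formula after $L$ rounds. This preserves its meaning, since both versions forbid $L$ consecutive $\sigma$-steps, as well as two consecutive $b$-steps within a $\sigma$-step. The result unfolds to a modal formula.

Let $\psi\in\mathsf{ML}$ be equivalent to $\beta_n$ over finite trees. For $w\in\{a,ba\}^{L-1}$, consider the path labelled $w$ with $e$ true only at its last point. It satisfies $\beta_n$, because no positive number below $L$ is divisible by all $j\in P$. After removing $e$, it no longer does. Hence $\psi$ has an occurrence of $e$ that is evaluated at the last point, which means that the modalities above this occurrence spell $w$. There are $2^{L-1}\ge2^{2^n}$ different words $w$. ∎

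## 5 Optimal Separators: Word Case

In this section $\mathcal C$ is the class of words.

**Theorem 5.** *If $\varphi$ and $\varphi'$ are modally separable over words, then a separator of size $2^{O(k^2)}$ can be computed in exponential time.*

Fix a word of each type $s\in T$. For a word $\mathcal W$, let $\mathcal W[m,s]$ be the result of replacing the suffix that starts at depth $m$ with the fixed word of type $s$. If $\mathcal W$ has no point at depth $m$, let $\mathcal W[m,s]=\mathcal W$. Applying Lemma 1 repeatedly towards the root shows that

$$\text{replacing a suffix with one of the same type preserves the type of a word.}\tag{3}$$

**Lemma 3.** *For $t,s\in T$ and $i\le k+1$, one can compute in exponential time a modal formula $\rho^i_{t,s}$ of size $2^{O(k^2)}$ such that, for all words $\mathcal W$,*
$$\mathcal W\models\rho^i_{t,s}\iff\mathcal W[2^i,s]\text{ has type }t.$$

To obtain the theorem, let $\rho$ be the disjunction of all $\rho^{k+1}_{t,s}$ with $\varphi\in t$. Every word satisfying $\varphi$ satisfies $\rho$: by (3), we can take for $s$ its type at depth $2^{k+1}$, or any type if it is too short. Conversely, a word satisfying $\rho$ is identical up to depth $2^k$ with a model of $\varphi$. It therefore satisfies the separator from Proposition 1(iii), and hence $\neg\varphi'$.

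*Proof of Lemma 3.* Let $c_t$ say that, among the propositions of $\varphi$, exactly those in $t$ hold. Let $\rho^0_{t,s}$ be the disjunction that contains $c_t\wedge\Diamond\top$ if $t\to_a s$, and contains $c_t\wedge\Box\bot$ if $t$ has no diamond. This is correct by Lemma 1. For $m=2^i$, put
$$\rho^{i+1}_{t,s}=\bigvee_{u\in T}\big(\rho^i_{t,u}\wedge\Box^m\rho^i_{u,s}\big).$$

If $\mathcal W$ has no point at depth $m$, the boxes hold vacuously, and the formula says that $\mathcal W$ has type $t$, as required. Otherwise, the second conjunct holds for exactly one $u$, namely the type at depth $m$ in $\mathcal W[2m,s]$. For this $u$, the words $\mathcal W[m,u]$ and $\mathcal W[2m,s]$ have the same type by (3). The first conjunct says that this type is $t$.

Each of the $k+1$ steps multiplies the size by $2^{O(k)}$. The set $T$ and the relation $\to_a$ are computed as in Theorem 3. ∎

For the lower bound, let $\beta^\circ_n$ be $\beta_n$ with $\sigma=(\neg e)?;a$ and without the conjunct $[b][b]\bot$.

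**Proposition 3.** *The formula $\beta^\circ_n$ is modally definable. Every modal formula equivalent to it over finite words, or over infinite words, has size at least $2^n$.*

*Proof.* Repeat the proof of Proposition 2 with the single word $w=a^{L-1}$. Over infinite words, append an infinite tail without $e$ to the path. We obtain an occurrence of $e$ below $L-1\ge2^n$ modalities. ∎

Together with the reductions at the start of Section 3, Theorems 3–5 and Propositions 2 and 3 prove Theorem 1.

## 6 Conclusion and Open Problems

Once the satisfiable types and their successor relation are known, separating fixpoint formulae requires only the type elimination of basic modal logic. The fixpoint semantics enters the correctness proof only through Lemma 1.

The proof of Lemma 2(a) adds one child per witness, so it does not apply to trees of fixed outdegree $d\ge2$. For $d\ge3$ the problem is in fact 2-ExpTime-complete [13]. It would be interesting to see how far eliminating pairs of *sets* of types, as in [14], simplifies that case. Converse modalities also need a further idea, because they let the root influence the points below it.

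## References

1. L. Afanasiev, P. Blackburn, I. Dimitriou, B. Gaiffe, E. Goris, M. Marx, M. de Rijke. PDL for ordered trees. *J. Appl. Non-Class. Log.* 15(2), 2005.
2. M. Benedikt, B. ten Cate, M. Vanden Boom. Effective interpolation and preservation in guarded logics. *ACM Trans. Comput. Log.* 17(2), 2016.
3. C. Berkholz, D. Kuske, C. Schwarz. Boolean basis, formula size, and number of modal operators. *Log. Methods Comput. Sci.* 21(3), 2025.
4. N. Bezhanishvili, B. ten Cate, R. Iemhoff. Six proofs of interpolation for the modal logic K. arXiv:2510.16398, 2025.
5. F. Bruse, O. Friedmann, M. Lange. On guarded transformation in the modal $\mu$-calculus. arXiv:1305.0648, 2013.
6. H. van Ditmarsch, J. Fan, W. van der Hoek, P. Iliev. Some exponential lower bounds on formula-size in modal logic. *Advances in Modal Logic* 10, 2014.
7. E. A. Emerson, C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM J. Comput.* 29(1), 1999.
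8. V. Fionda, G. Greco. The complexity of LTL on finite traces: hard and easy fragments. *AAAI*, 2016.
9. M. J. Fischer, R. E. Ladner. Propositional dynamic logic of regular programs. *J. Comput. Syst. Sci.* 18(2), 1979.
10. T. French, W. van der Hoek, P. Iliev, B. Kooi. On the succinctness of some modal logics. *Artif. Intell.* 197, 2013.
11. O. Friedmann, M. Lange. Deciding the unguarded modal $\mu$-calculus. *J. Appl. Non-Class. Log.* 23(4), 2013.
12. J. C. Jung, J. Kołodziejski. Modal separability of fixpoint formulae. arXiv:2406.01497, 2024.
13. J. C. Jung, J. Kołodziejski. The complexity of defining and separating fixpoint formulae in modal logic. arXiv:2509.24583, 2025.
14. J. C. Jung, J. Kołodziejski, F. Wolter. Computation and size of interpolants for hybrid modal logics. arXiv:2602.15821, 2026.
15. K. Lehtinen, S. Quickert. Deciding the first levels of the modal $\mu$ alternation hierarchy by formula construction. *CSL*, 2015.
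16. M. Otto. Eliminating recursion in the $\mu$-calculus. *STACS*, 1999.
17. V. R. Pratt. Models of program logics. *FOCS*, 1979.
18. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.
19. L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
20. R. S. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Inf. Comput.* 81(3), 1989.
21. M. Y. Vardi. A temporal fixpoint calculus. *POPL*, 1988.

## A Lower Bounds with One Action

This appendix is not needed for Theorem 1. It proves the conjecture of [12] that the doubly exponential gap persists with a single action, though not for the candidate formulae proposed there. The argument is in the spirit of the singly exponential lower bounds in [3, 6].

**Proposition 4.** *Proposition 2 also holds with one action and three propositions.*

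*Proof.* Let $\sigma=(\neg e)?;a$ and
$$\gamma=\mu x.\ e\vee\big(p\wedge\langle\sigma\rangle(q\wedge x)\big)\vee\big(\neg p\wedge\langle\sigma\rangle(\neg q\wedge x)\big).$$
In $\mathsf{PDL}$, this is $\langle((p?;\sigma;q?)\cup((\neg p)?;\sigma;(\neg q)?))^*\rangle e$. The formula $\beta_n^\circ\wedge\gamma$ is modally definable, again by cutting off all iterations after $L$ rounds.

An *$h$-tree* is a finite tree whose leaves all have depth $h$ and in which $e$ holds exactly at the leaves. Every $(L-1)$-tree satisfies $\beta^\circ_n$. It thus suffices to show that if $\psi\in\mathsf{ML}$ agrees with $\gamma$ on all $h$-trees, then its syntax tree has at least $2^h$ leaves. This is trivial for $h=0$.

Let $\psi$ agree with $\gamma$ on all $(h+1)$-trees, and let $\Diamond\alpha_1,\dots,\Diamond\alpha_m$ be its outermost occurrences of diamonds. For $\lambda\in\{q,\neg q\}$, let $I_\lambda$ be the set of those $i$ such that $\alpha_i$ holds in some $h$-tree and implies $\lambda\wedge\gamma$ on all $h$-trees. The sets $I_q$ and $I_{\neg q}$ are disjoint.

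We claim that every $h$-tree $\mathcal M\models\lambda\wedge\gamma$ satisfies some $\alpha_i$ with $i\in I_\lambda$. Suppose not. Then for each $\alpha_i$ true in $\mathcal M$, we can choose an $h$-tree satisfying $\alpha_i$ but not $\lambda\wedge\gamma$. Choose also one $h$-tree satisfying $\neg\lambda$. Put the chosen trees below a new root, where $e$ is false and $p$ holds iff $\lambda=q$. This $(h+1)$-tree falsifies $\gamma$. Adding $\mathcal M$ below the root makes $\gamma$ true, but changes the value of no $\Diamond\alpha_i$ at the root. This contradicts the assumption on $\psi$.

So $\bigvee_{i\in I_\lambda}\alpha_i$ agrees with $\lambda\wedge\gamma$ on all $h$-trees. The disjunction is nonempty, as witnessed by a path with $p$ everywhere, $\lambda$ at the root and $q$ elsewhere. Replace the occurrences of $q$ outside its diamonds with the constant that makes $\lambda$ true. Since $\gamma$ does not depend on the value of $q$ at the root, the result agrees with $\gamma$ on all $h$-trees. By induction, the $\alpha_i$ with $i\in I_\lambda$ have at least $2^h$ leaves in total. Summing over both choices of $\lambda$ gives $2^{h+1}$. ∎
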